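# Optimal complexity of minimum-norm selection for linearly constrained convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many first-order oracle calls are needed to approximate, within distance $\delta$, the minimum-norm solution of a linearly constrained convex problem. The augmented Lagrangian is assumed to have growth of order $r\ge2$, and nothing is assumed about the smallest singular value of the constraint matrix. For an $L$-smooth objective and quadratic growth with modulus $\mu$, the answer scales as $(L/\mu)^{1/4}\delta^{-2}$. For general $r$, the exponent of $1/\delta$ is $\min\{8(r-1)^2/(3r-2),\,2r-1\}$ for smooth objectives and $2r-1$ for nonsmooth ones. Tikhonov regularization with a quadratic penalty attains the exponent $2r-1$. For smooth objectives this exponent is optimal exactly when $r\ge(9+\sqrt{33})/4$, and below this threshold a new primal–dual algorithm attains the optimal complexity. The lower bounds hold for all deterministic methods. We also prove that the mixed primal–dual dynamical system with implicit Hessian damping and critical Tikhonov regularization has no uniform rate of selection, even under quadratic growth.

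## 1 Introduction

This paper concerns the convex program
$$
\min_{x\in\mathbb R^{d_1}} f(x)\quad\text{subject to}\quad Ax=b, \tag{1}
$$
where $f$ is proper, lower semicontinuous and convex, and $A\in\mathbb R^{d_2\times d_1}$. We write $S$ for its solution set, $f^*$ for its optimal value, $d_S$ for the distance to $S$, and
$$
\mathcal L_\rho(x,\lambda)=f(x)+\langle\lambda,Ax-b\rangle+\frac\rho2\|Ax-b\|^2
$$
for its augmented Lagrangian. We ask how fast a first-order method can approach the minimum-norm solution $x^*=\operatorname{Proj}_S0$.

Without constraints, Su et al. [1] modeled Nesterov's method by an inertial system with damping $\alpha/t$. Attouch et al. [2] added a Tikhonov term $\epsilon(t)x(t)$ in order to select $x^*$. Attouch and László [3] asked whether selection and the accelerated rate coexist in the critical regime $\epsilon(t)=a/t^2$. Li et al. [4] and Shehu [5] recently gave positive answers in Hilbert spaces.

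For problem (1), accelerated primal–dual systems were developed by Boţ and Nguyen [6] and He et al. [7], among others. Li, Xiao, He and Zhao [8] introduced the mixed-order system
$$
\begin{cases}
\ddot x+\dfrac\alpha t\dot x=-\nabla_x\mathcal L_\rho(\hat x,\lambda)-\epsilon(t)x,\\[1ex]
\dot\lambda=t\Big(A\big(\hat x+\dfrac{3t}{2\alpha}\dot{\hat x}\big)-b\Big),
\end{cases}
\qquad \hat x=x+\beta(t)\dot x. \tag{2}
$$
Here $t\ge t_0>0$, $\rho>0$ and $\beta(t)=\gamma+\beta/t$, with $\gamma>0$, or with $\gamma=0$ and $\beta>0$. Eliminating $\ddot x$ from the second equation gives the form used in [8], which contains a multiple of the feedback term $-A\nabla_x\mathcal L_\rho$. In the critical regime they obtained $\mathcal O(t^{-2})$ residuals, and convergence to $x^*$ under a condition on the trajectory. Their argument first shows that the multiplier converges, using the smoothness of $f$ and the smallest positive singular value of $A$. It then compares $x(t)$ with the regularized minimizers of $\mathcal L_\rho(\cdot,\lambda^\infty)$ at the limiting multiplier. For a related system, Li and Xiao [9] proved convergence without a trajectory condition.

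These results do not bound $\|x(t)-x^*\|$, and the existing complexity theory does not fill the gap. Ouyang and Xu [10] established lower bounds for solving (1). The accelerated methods of Salim et al. [11] and Condat et al. [12] exploit the conditioning of $A$. None of these works addresses selection. Selection is a simple bilevel problem, which is intractable without a growth condition [13]. Under Hölderian growth, rates are known for regularization methods [14, 15] and for Halpern iterations [16]. We know of no tight bound for selection when a linear constraint is accessed through matrix–vector products.

To state the problem precisely, fix $r\ge2$, $\rho\ge0$, $\mu,M,R,\Lambda>0$ and $L\in[4\mu,+\infty]$, and put
$$
\mu_t=\mu\min\{1,t/R\}^{r-2},\qquad \varphi(t)=\tfrac12\mu_tt^2 .
$$
Let $\mathcal P$ be the class of problems (1), in any dimensions, with the following properties:

- $f$ has an $L$-Lipschitz gradient, with no smoothness required if $L=+\infty$;
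- $\|A\|\le M$ and $\|x^*\|\le R$;
- $\mathcal L_0$ has a saddle point $(x^*,\lambda^*)$ with $\|\lambda^*\|\le\Lambda$ and
$$
G(x):=\mathcal L_\rho(x,\lambda^*)-f^*\ge\varphi(d_S(x))\quad\text{for all }x. \tag{3}
$$

For $r=2$, condition (3) is quadratic growth of the augmented Lagrangian. A *method* is deterministic and knows $b$ and the parameters of $\mathcal P$. One oracle call returns a product with $A$ or $A^\top$, a value of $f$, a proximal point of $f$ with any stepsize, or, if $L<+\infty$, a gradient of $f$. Let $\mathcal N(\delta)$ be the least number of calls that guarantees an output within distance $\delta$ of $x^*$ on all of $\mathcal P$.

Our contributions are the following.

**(i)** For all sufficiently small $\delta$, with constants depending only on $r$, we prove that
$$
\mathcal N(\delta)\asymp\frac{M\Lambda}{\mu R}\Big(\frac R\delta\Big)^{2r-2}
\min\left\{\Big(\frac L\mu\Big)^{\frac{r-1}{3r-2}}\Big(\frac R\delta\Big)^{\frac{2(r-1)(r-2)}{3r-2}},\ \frac R\delta\right\}. \tag{4}
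$$
Under quadratic growth this reads
$$
\mathcal N(\delta)\asymp\Big(\frac L\mu\Big)^{1/4}\frac{M\Lambda R}{\mu\delta^2}\quad\text{if }L<+\infty,
\qquad
\mathcal N(\delta)\asymp\frac{M\Lambda R^2}{\mu\delta^3}\quad\text{if }L=+\infty .
$$
The lower bound counts only products with $A$.

**(ii)** Regularization with a quadratic penalty attains the second entry of the minimum in (4). We give an explicit primal–dual algorithm that attains the first. It estimates the multiplier from an unregularized run and then corrects it by a small number of preconditioned dual steps.

**(iii)** We show that system (2) in the critical regime has no uniform rate of selection on $\mathcal P$, even in the plane.

Section 2 treats system (2). Section 3 presents the algorithm and the upper bounds. Section 4 proves the matching lower bound, and Section 5 concludes.

## 2 Convergence Analysis of the Regularized Dynamical System

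In this section $\alpha>3$ and $\epsilon(t)=a/t^2$ with $a>0$. We first record a special case of [8, Lemma 2.1], keeping track of the time from which it applies.

**Lemma 2.1.** *Suppose that $f$ has a Lipschitz gradient, $b=0$, and $(0,\lambda^*)$ is a saddle point. Along any solution of (2), the energy*
$$
\mathcal E(t)=t^2G(\hat x)+\frac12\Big\|\frac{2\alpha}3x+t\dot x\Big\|^2+\Big(\frac a2+\frac{\alpha(\alpha-3)}9\Big)\|x\|^2+\frac\alpha3\|\lambda-\lambda^*\|^2
$$
*is nonincreasing for $t\ge t_1$, where $t_1$ depends only on $\alpha,a,\beta,\gamma,t_0$.*

*Proof.* With $g=\nabla_x\mathcal L_\rho(\hat x,\lambda)$, differentiation gives
$$
\begin{aligned}
\dot{\mathcal E}={}&2tG(\hat x)-\frac{2\alpha}3t\langle\nabla G(\hat x),\hat x\rangle-\frac{\alpha-3}3t\|\dot x\|^2-t^2\beta(t)\|g\|^2-\frac{2\alpha a}{3t}\|x\|^2\\
&+t\Big(t\dot\beta(t)-\frac\alpha3\beta(t)\Big)\langle g,\dot x\rangle-a\beta(t)\langle g,x\rangle .
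\end{aligned}
$$
The first two terms have a nonpositive sum, by convexity. For large $t$, the function $\beta(t)$ is positive and bounded, and $t|\dot\beta(t)|=\mathcal O(\beta(t))$. By Young's inequality, the last line is then at most
$$
t^2\beta(t)\|g\|^2+\mathcal O(1)\|\dot x\|^2+\mathcal O(t^{-2})\|x\|^2 .
$$
The negative terms absorb this quantity for large $t$. ∎

**Theorem 2.1.** *Let $r=2$, $L=2$, $\mu=1/3$ and $M=R=\Lambda=1$. There are $c_0,T_0>0$, depending only on the parameters of (2), with the following property. For every $T\ge T_0$, there is a problem in $\mathcal P$ with two variables and one constraint whose trajectory from zero initial data satisfies*
$$
\max_{T\le t\le2T}\|x(t)-x^*\|\ge c_0 .
$$

*Proof.* Write $x=(y,w)$ and define
$$
F(y,w)=\min_{|y'|\le1}\Big\{\frac{w^2}{2(2+y')}+\frac12(y-y')^2\Big\}.
$$
This function is convex. At each point it is touched from above by a quadratic with Hessian at most the identity. Hence its gradient is $1$-Lipschitz and equals $(y-y',\,w/(2+y'))$, where $y'$ is the minimizer. If $|y|\le1/2$ and $|w|<1$, then $|y'|<1$, and stationarity in $y'$ gives
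$$
\partial_yF=-\tfrac12(\partial_wF)^2. \tag{5}
$$

For $0<\sigma\le1$, take $f=F-\sigma w$, $A=(0,\sigma)$ and $b=0$. Then $S=[-1,1]\times\{0\}$, $x^*=0$, $\lambda^*=1$ and $G\ge F\ge d_S^2/6$. So the problem belongs to $\mathcal P$.

All constants below are independent of $\sigma$. Grönwall's inequality bounds the trajectory on $[t_0,t_1]$, and Lemma 2.1 then bounds $\mathcal E$. Therefore
$$
|\hat w(t)|+|w(t)|+\|\dot x(t)\|=\mathcal O(1/t).
$$
Integrating the dual equation by parts yields
$$
\lambda(t)=\frac{3\sigma}{2\alpha}t^2\hat w(t)+\Big(1-\frac3\alpha\Big)\sigma\int_{t_0}^ts\,\hat w(s)\,ds .
$$
Thus $|\lambda(t)|\le C_1\sigma t$ for some $C_1\ge1$. For $T\ge\max\{1,t_0\}$ choose $\sigma=1/(4C_1T)$, so that $|\lambda|\le1/2$ on $[T,2T]$.

Fix a smooth probability density $\chi_0$ supported in $[1,2]$, and let $\chi(t)=\chi_0(t/T)/T$. Put $\mathcal D\phi=\ddot\phi+\alpha\dot\phi/t+a\phi/t^2$. Integration by parts gives
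$$
\Big|\int\chi\,\mathcal D\phi\,dt\Big|\le\frac{C_2}{T^2}\max_{[T,2T]}|\phi|. \tag{6}
$$
With $q=\partial_wF(\hat x)$, the equation for $w$ is
$$
\mathcal Dw=-q+\sigma(1-\lambda)-\rho\sigma^2\hat w .
$$
By (6), $\int\chi q\ge\sigma/2-\mathcal O(T^{-3})\ge\sigma/4$ for large $T$.

Suppose that $|y|\le1/4$ on $[T,2T]$. For large $T$, identity (5) then applies at $\hat x$ and gives $\mathcal Dy=q^2/2$. By (6) and Jensen's inequality,
$$
\frac{C_2}{T^2}\max_{[T,2T]}|y|\ge\frac12\int\chi q^2\ge\frac{\sigma^2}{32}.
$$
The claim follows with $c_0=\min\{1/4,\,1/(512C_1^2C_2)\}$. ∎

**Remark 1.** Theorem 2.1 is compatible with convergence for each fixed problem. In the example, $\|A^\top(\lambda-\lambda^*)\|$ is of order $1/T$ at time $T$. This produces a force of order $T^{-2}$ along $S$, which is as strong as the Tikhonov force.

## 3 An Explicit Primal–Dual Algorithm and Its Convergence Analysis

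From now on the problem belongs to $\mathcal P$, and implied constants depend only on $r$. Put $\bar L=L+\rho M^2$ if $L<+\infty$, and $\bar L=\mu+\rho M^2$ otherwise. For all $x$ and all $t,\varrho>0$,
$$
G(x)\ge\frac{\mu_t}2\big(d_S(x)^2-t^2\big), \tag{7}
$$
$$
\|x\|^2-\|x^*\|^2\ge\|x-x^*\|^2-2R\,d_S(x), \tag{8}
$$
$$
\mathcal L_{\rho+\varrho}(x,0)-f^*\ge G(x)-\Lambda\|Ax-b\|+\frac\varrho2\|Ax-b\|^2\ge G(x)-\frac{\Lambda^2}{2\varrho}. \tag{9}
$$
Inequality (7) holds because $\mu_t$ is nondecreasing and $G\ge0$. Inequality (8) follows from $\langle x^*,\operatorname{Proj}_Sx-x^*\rangle\ge0$, and (9) from $\|\lambda^*\|\le\Lambda$.

All inner iterations use the accelerated proximal gradient method.

**Lemma 3.1** ([17, Theorem 4.4], [18]). *Let $\Phi=g+h$, where $g$ is convex with an $\ell$-Lipschitz gradient and $h$ is proper, lower semicontinuous and convex. Let $x^+=\mathrm{AG}(\Phi,v,N)$ be the result of $N$ steps of FISTA from $v$ with stepsize $1/\ell$. Then, for every $z$,*
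$$
\Phi(x^+)\le\Phi(z)+2\ell\|v-z\|^2/N^2 .
$$

In [17] the point $z$ is a minimizer, but for a constant stepsize the proof does not use this. Below, $h$ is the indicator of a ball, or $f$ when $L=+\infty$, or zero.

We first record what regularization and penalization achieve. The argument is of the type used in [14, 15]. For $0<\delta\le R$, put
$$
\eta=\frac{\delta^2}{25R},\qquad\nu=\mu_\eta .
$$

**Theorem 3.1.** *A point within distance $\delta$ of $x^*$ can be computed with*
$$
\mathcal O\Big(\frac R\delta\cdot\frac{M\Lambda}{\nu\eta}+\sqrt{\frac{\bar LR}{\nu\eta}}\Big)
$$
*oracle calls.*

*Proof.* Define
$$
\delta_i=2^{-i}R,\quad\eta_i=\frac{\delta_i^2}{4R},\quad\nu_i=\mu_{\eta_i},\quad\epsilon_i=\frac{\nu_i\eta_i}R,\quad\varrho_i=\frac{\Lambda^2}{\nu_i\eta_i^2}.
$$
Let $\Phi_i=\mathcal L_{\rho+\varrho_i}(\cdot,0)+\frac{\epsilon_i}2\|\cdot\|^2$ and $\ell_i=2\bar L+\varrho_iM^2$. Starting from $x_0=0$, set
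$$
x_i=\mathrm{AG}\big(\Phi_i,x_{i-1},\lceil8\sqrt{\ell_i/\epsilon_i}\,\rceil\big).
$$
By (7)–(9),
$$
\Phi_i(x)-\Phi_i(x^*)\ge\frac{\epsilon_i}2\|x-x^*\|^2-\frac32\nu_i\eta_i^2=\frac{\epsilon_i}2\Big(\|x-x^*\|^2-\frac34\delta_i^2\Big).
$$
If $\|x_{i-1}-x^*\|\le2\delta_i$, Lemma 3.1 gives $\Phi_i(x_i)-\Phi_i(x^*)\le\epsilon_i\delta_i^2/8$. Hence $\|x_i-x^*\|\le\delta_i$ by induction. We stop at the first $i$ with $\delta_i\le\delta$. The costs of the stages grow geometrically and sum to the stated bound. ∎

For the rest of this section let $L<+\infty$. The gradient of $f$ is constant on $S$ [19], so any approximate solution carries information about $A^\top\lambda^*=-\nabla f(x^*)$. We compute such a solution by restarting, as in [20].

**Lemma 3.2.** *Let $0<D<D_0\le R$ and $d_S(v)\le D_0$. One can compute a point $u=\mathrm{Locate}(v,D_0,D)$ satisfying*
$$
G(u)\le\varphi(D),\qquad\|u-v\|\le2D_0,\qquad\max\{|f(u)-f^*|,\ \Lambda\|Au-b\|\}\le3\varphi(D)
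$$
*with $\mathcal O\big(M\Lambda/(\mu_DD)+\sqrt{\bar L/\mu_D}\,\log(2D_0/D)\big)$ oracle calls.*

*Proof.* Let $u_0=v$ and $J=\lceil\log_2(D_0/D)\rceil$. For $i=1,\dots,J$, put
$$
D_i=2^{-i}D_0,\qquad\varrho_i=\Lambda^2/\varphi(D_i),\qquad N_i=\Big\lceil\sqrt{32(\bar L+\varrho_iM^2)/\mu_{D_i}}\Big\rceil .
$$
Obtain $u_i$ by $N_i$ steps of AG from $u_{i-1}$, applied to $\mathcal L_{\rho+\varrho_i}(\cdot,0)$ restricted to the closed ball $B(u_{i-1},D_{i-1})$.

If $d_S(u_{i-1})\le D_{i-1}$, this ball contains a solution. Lemma 3.1 then gives
$$
\mathcal L_{\rho+\varrho_i}(u_i,0)-f^*\le\varphi(D_i)/2. \tag{10}
$$
By (9), $G(u_i)\le\varphi(D_i)$, so $d_S(u_i)\le D_i$. Induction proves the first two claims for $u=u_J$, and summing the $N_i$ gives the cost.

Finally, let $t=\Lambda\|Au-b\|/\varphi(D_J)$. Inequalities (9) and (10) give $t^2-2t\le1$, so $t\le3$. Moreover, $-\Lambda\|Au-b\|\le f(u)-f^*\le\varphi(D_J)/2$. ∎

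The dual steps use a polynomial preconditioner. Such preconditioners appear in [11], where they depend on the smallest positive singular value of $A$. Ours comes from the Fejér kernel, in the manner of semi-iterative regularization [21].

**Lemma 3.3.** *For every integer $k\ge2$ there is a polynomial $q$ of degree $k-2$, depending only on $k$ and $M$, such that $Q=q(AA^\top)$ is positive definite and $\|Q^{1/2}A\|\le1$. Moreover, for every $u$, the multiplier $\lambda_0=-QA\nabla f(u)$ satisfies*
$$
\|Q^{-1/2}(\lambda_0-\lambda^*)\|\le\frac{\sqrt2\,\pi M\Lambda}k+\sqrt{2LG(u)} .
$$

*Proof.* For $t=M^2\sin^2\theta$ with $0<\theta\le\pi/2$, define
$$
\psi(t)=\Big(\frac{\sin k\theta}{k\sin\theta}\Big)^2=1-\frac4{k^2}\sum_{j=1}^{k-1}(k-j)\sin^2j\theta .
$$
This is a polynomial of degree $k-1$ in $t$, and $\psi(0)=1$. Let $q(t)=(1-\psi(t))/t$ and $\sigma=M/k$. Then $0\le\psi(t)\le\min\{1,\sigma^2/t\}$ and $tq(t)\le1$.

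If $k\theta\le\pi/2$, then $\sin j\theta\ge2j\theta/\pi$, and so
$$
1-\psi(t)\ge\frac{4(k^2-1)\theta^2}{3\pi^2}\ge\frac t{\pi^2\sigma^2}.
$$
If $k\theta\ge\pi/2$, then $k\sin\theta\ge\sqrt2$, and so $\psi(t)\le1/2$. In both cases $q(t)\ge\pi^{-2}(t+\sigma^2)^{-1}$. This proves the assertions about $Q$. It also gives $\psi^2/q\le2\pi^2\sigma^2$ on $[0,M^2]$.

Put $e=\nabla f(u)+A^\top\lambda^*$. Since $\mathcal L_0(\cdot,\lambda^*)$ is $L$-smooth with minimum $f^*$, we have $\|e\|^2\le2LG(u)$. The last claim now follows from
$$
\lambda_0-\lambda^*=-\psi(AA^\top)\lambda^*-QAe. \qquad∎
$$

---

**Algorithm 1** (Explicit primal–dual selection)

**Initialization.** Given $0<\delta\le R$, with $\eta$ and $\nu$ as above, set
$$
n=\Big\lceil(L/\nu)^{\frac{2r-2}{3r-2}}\Big\rceil,\qquad s=\sqrt n\,\nu\eta,\qquad D=\tfrac12\eta\,n^{-\frac1{2r-2}},\qquad\epsilon=\frac{\nu\eta}R,\qquad N=\Big\lceil4\sqrt{\bar L/\epsilon}\Big\rceil .
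$$
Take $Q$ from Lemma 3.3 with $k=\max\{2,\lceil9M\Lambda/s\rceil\}$. Let $\Phi_\lambda=\mathcal L_\rho(\cdot,\lambda)+\frac\epsilon2\|\cdot\|^2$, and use $\ell=2\bar L$ when AG is applied to $\Phi_\lambda$.

**Step 1.** Compute $u=\mathrm{Locate}(0,R,D)$ and $\lambda_0=-QA\nabla f(u)$.

**Step 2.** Starting from $v=0$, repeat the update $v\leftarrow\mathrm{AG}(\Phi_{\lambda_0},v,N)$ exactly $\lceil\log_2(R/\eta)\rceil$ times. Call the result $x_0$.

**Step 3.** For $j=1,\dots,n$, compute
$$
x_j=\mathrm{AG}(\Phi_{\lambda_{j-1}},x_{j-1},N),\qquad\lambda_j=\lambda_{j-1}+\frac\nu2Q(Ax_j-b).
$$

**Step 4.** Return $\bar x=\frac1n\sum_{j=1}^nx_j$ and $\tilde x=\mathrm{Locate}(\bar x,\delta,D)$.

---

Step 1 is a discrete analogue of the feedback term in (2). Step 2 regularizes at a frozen multiplier, a device that [8] uses in its analysis.

The key estimate is the following discrete energy inequality. It works because the residual $Ax-b$ is controlled by $d_S(x)$. The dual stepsize is therefore limited by $\nu$ and not by the much smaller $\epsilon$.

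**Lemma 3.4.** *Let $V(\lambda)=\|Q^{-1/2}(\lambda-\lambda^*)\|^2$. For any $v$ and $\lambda$, the points $x^+=\mathrm{AG}(\Phi_\lambda,v,N)$ and $\lambda^+=\lambda+\frac\nu2Q(Ax^+-b)$ satisfy*
$$
\frac\epsilon2\|x^+-x^*\|^2+\frac{V(\lambda^+)}\nu\le\frac\epsilon4\|v-x^*\|^2+\frac{V(\lambda)}\nu+2\nu\eta^2. \tag{11}
$$

*Proof.* Put $d=d_S(x^+)$. Lemma 3.1, (7) and (8) give
$$
\begin{aligned}
\frac\epsilon4\|v-x^*\|^2&\ge\Phi_\lambda(x^+)-\Phi_\lambda(x^*)\\
&\ge\frac\nu2(d^2-\eta^2)+\langle\lambda-\lambda^*,Ax^+-b\rangle+\frac\epsilon2\|x^+-x^*\|^2-\nu\eta d .
\end{aligned}
$$
Since $Ax^+-b=A(x^+-\operatorname{Proj}_Sx^+)$ and $\|Q^{1/2}A\|\le1$, we also have
$$
\frac{V(\lambda^+)-V(\lambda)}\nu\le\langle\lambda-\lambda^*,Ax^+-b\rangle+\frac\nu4d^2 .
$$
Combining these inequalities with $\eta d\le d^2/4+\eta^2$ proves (11). ∎

**Theorem 3.2.** *Algorithm 1 returns points satisfying*
$$
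\|\bar x-x^*\|\le\delta,\qquad\|\tilde x-x^*\|\le3\delta,\qquad\max\{|f(\tilde x)-f^*|,\ \Lambda\|A\tilde x-b\|\}\le3\varphi(D).
$$
*It uses only gradients of $f$ and products with $A$ and $A^\top$, and their total number is*
$$
\mathcal O\Big(\sqrt n\,\frac{M\Lambda}{\nu\eta}+n\sqrt{\frac{\bar LR}{\nu\eta}}\,\log\frac R\eta\Big). \tag{12}
$$

*Proof.* By the choice of $n$ and $D$,
$$
2LG(u)\le L\mu_DD^2\le\tfrac14L\nu\eta^2n^{-\frac r{2r-2}}\le\tfrac14s^2 .
$$
Lemma 3.3 therefore gives $V(\lambda_0)\le s^2=n\nu^2\eta^2$. Note also that $\nu\eta^2=\epsilon\eta R$.

In Step 2, we apply (11) and discard $V(\lambda^+)$. Each repetition satisfies
$$
\|v^+-x^*\|^2\le\tfrac12\|v-x^*\|^2+6n\eta R .
$$
Hence $\|x_0-x^*\|^2\le\eta R+12n\eta R\le13n\eta R$. Summing (11) over Step 3 now yields
$$
\sum_{j=1}^n\|x_j-x^*\|^2\le\|x_0-x^*\|^2+12n\eta R\le25n\eta R=n\delta^2 .
$$
By convexity, $\|\bar x-x^*\|\le\delta$. Lemma 3.2 gives the assertions about $\tilde x$.

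It remains to count calls. The $n+1$ applications of $Q$ cost $\mathcal O(nk)=\mathcal O(n+\sqrt nM\Lambda/(\nu\eta))$. The AG runs in Steps 2 and 3 cost $\mathcal O(nN\log(R/\eta))$. Finally,
$$
\mu_DD=2^{1-r}\frac{\nu\eta}{\sqrt n},\qquad\mu_D\ge2^{2-r}\frac\nu{\sqrt n},\qquad D\ge\frac\eta{2\sqrt n},
$$
so the two calls of Locate are also covered by (12). ∎

**Remark 2.** Let $r=2$, and let $K$ be the number of calls. As $\delta\to0$, the first term of (12) dominates. The point $\tilde x$ then has objective residual and feasibility violation of order $K^{-2}$, and distance to $x^*$ of order $K^{-1/2}$.

The fourth root in (4) comes from a balance. Reaching dual accuracy $s$ in Step 1 costs about $\sqrt{L/\mu}\,M\Lambda/s$. Compensating for an error of size $s$ in Step 3 costs about $M\Lambda s/(\mu\eta)^2$.

## 4 Lower Complexity Bounds

The hard problem has $n$ blocks, each containing a chain of $m+1$ equations. Approaching $x^*$ requires traversing many blocks in order. Growth of the Lagrangian is supplied by a linear functional that exposes a face of a polyhedron.

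Throughout this section, $C$ denotes constants depending only on $r$, and $1/L=0$ if $L=+\infty$. Let $0<\delta\le R/128$, and redefine
$$
\eta=\frac{128\delta^2}R,\qquad\nu=\mu_\eta,\qquad n=\Big\lfloor\min\Big\{(L/\nu)^{\frac{2r-2}{3r-2}},\ \frac R{128\eta}\Big\}\Big\rfloor,\qquad\omega=\sqrt{\frac{8n\eta}R}.
$$
Then $n\ge1$ and $\omega\le1/4$. For an integer $m\ge1$, to be chosen later, set $N=n(m+1)$ and
$$
D=\eta\,n^{-\frac1{2r-2}},\quad\tau=\frac{\varphi(8\eta)}\eta,\quad\mu'=16\mu_{8D},\quad\xi=\frac D{\sqrt N},\quad\xi'=\Big(1+\frac{\mu'}L\Big)\xi .
$$
Since $L\ge4\mu$, we have $\tau/L\le8\eta$ and $\xi\le\xi'\le5\xi$. The definitions of $n$ and $D$ also give
$$
\frac\tau{\sqrt n}+\mu'D+\frac{n\tau^2}{LD}\le C\frac{\nu\eta}{\sqrt n},\qquad\frac{\sqrt n\,\tau}{LD}\le C. \tag{13}
$$

**The objective.** The variable is $x=(w,c)$, where $c\in\mathbb R^N$. The vector $w$ consists of the scalars $z$, $y_0,\dots,y_n$, $u_i$ and $v_{ij}$, for $1\le i\le n$ and $1\le j\le m$. Let $\mathcal C$ be the polyhedron defined by
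$$
\begin{gathered}
0\le\omega y_i\le u_i\le\sqrt m\,v_{ij}\le\omega y_{i-1}\le\eta\quad\text{for all }i,j,\\
z\ge\frac R2+\eta-\omega y_0+\sum_{i=1}^n(u_i-\omega y_i).
\end{gathered} \tag{14}
$$
Let $f_\infty(w,c)=\frac{\mu'}2\|c\|^2$ if $w\in\mathcal C$ and $\|c\|\le D$, and let $f_\infty=+\infty$ otherwise. If $L=+\infty$, take $f=f_\infty$. Otherwise take the Moreau envelope
$$
f(x)=\min_{x'}\Big\{f_\infty(x')+\frac L2\|x-x'\|^2\Big\},
$$
which has an $L$-Lipschitz gradient.

**The constraints.** Abbreviate $v_{i0}=\omega y_{i-1}/\sqrt m$ and $v_{i,m+1}=u_i/\sqrt m$. For $l=(i-1)(m+1)+j$ with $1\le j\le m+1$, define
$$
(A_0w)_l=v_{ij}-v_{i,j-1}.
$$
Let $p=\tau\sqrt m\,A_0^\top\mathbf 1$. By telescoping,
$$
\langle p,w\rangle=-\tau\,\Gamma(w),\qquad\Gamma(w):=\sum_{i=1}^n(\omega y_{i-1}-u_i).
$$
In each block, $A_0p$ has exactly two nonzero entries, $\tau\omega^2/\sqrt m$ and $\tau/\sqrt m$. With $\zeta_l=(A_0p)_l/(L\xi')$, the system $Ax=b$ is
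$$
(A_0w)_l=\zeta_lc_l\ \ (1\le l\le N),\qquad c_1=\xi',\qquad c_l=c_{l-1}\ \ (2\le l\le N). \tag{15}
$$

**Lemma 4.1.** *This problem has a saddle point $(x^*,\lambda^*)$ for which (3) holds with $\rho=0$. Moreover,*
$$
\|A\|\le C,\qquad\|\lambda^*\|\le CN\frac{\nu\eta}{\sqrt n},\qquad\|x^*\|\le R,\qquad(y_i^*)^2\ge\frac{4\delta^2}n\quad(1\le i\le n).
$$

*Proof.* **The multiplier.** Each row and column of $A$ has at most three nonzero entries. By (13), $0\le\zeta_l\le\sqrt{2n}\,\tau/(LD)\le C$. Hence $\|A\|\le C$.

Let $P=(p,\mu'\xi\mathbf 1)$. Give each equation of the first group in (15) the multiplier $-\tau\sqrt m$. Give the $l$-th equation for $c$ the multiplier
$$
-\sum_{l'\ge l}\big(\mu'\xi+\tau\sqrt m\,\zeta_{l'}\big).
$$
The resulting vector $\lambda^*$ satisfies $A^\top\lambda^*=-P$. Since $\tau\sqrt m\sum_l\zeta_l\le2n\tau^2/(L\xi)$, estimate (13) gives
$$
\|\lambda^*\|\le N\Big(\frac\tau{\sqrt n}+\mu'D+\frac{2n\tau^2}{LD}\Big)\le CN\frac{\nu\eta}{\sqrt n}.
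$$

**Growth.** For $w\in\mathcal C$, the numbers $g_i=\omega y_{i-1}-u_i$ lie in $[0,\omega y_{i-1}-\omega y_i]$. Therefore $0\le\Gamma(w)\le\eta$. The face $\mathcal F=\{w\in\mathcal C:\Gamma(w)=0\}$ is described by
$$
u_i=\sqrt m\,v_{ij}=\omega y_{i-1},\qquad0\le\omega y_n\le\dots\le\omega y_0\le\eta,\qquad z\ge R/2+\eta-\omega y_n .
$$
To move $w$ into $\mathcal F$, raise $u_i$ by $g_i$, each $v_{ij}$ by at most $g_i/\sqrt m$, and $z$ by $\Gamma(w)$. This shows that $d_{\mathcal F}(w)\le2\Gamma(w)$.

On the domain of $f_\infty$, we have
$$
H(x):=f_\infty(x)-\langle P,x\rangle+\frac{\mu'}2D^2=\tau\Gamma(w)+\frac{\mu'}2t^2,\qquad t:=\|c-\xi\mathbf 1\|\le2D .
$$
Since $\varphi(s)/s$ is increasing, $\varphi(8\Gamma)\le\tau\Gamma$. The choice of $\mu'$ gives $\varphi(4t)\le\mu't^2/2$. For $S_\infty=\mathcal F\times\{\xi\mathbf 1\}$ we have $2d_{S_\infty}\le\max\{8\Gamma,4t\}$, and hence
$$
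H\ge\varphi(2d_{S_\infty}).
$$

If $L<+\infty$, completing the square shows that, up to an additive constant, $\mathcal L_0(x,\lambda^*)$ equals
$$
\min_{x'}\Big\{H(x')+\frac L2\|x-P/L-x'\|^2\Big\}. \tag{16}
$$
Let $S'=S_\infty+P/L$ and $d=d_{S'}(x)$. For each $x'$, either $d_{S_\infty}(x')\ge d/2$ or $\|x-P/L-x'\|\ge d/2$. As $L\ge4\mu$, the quantity (16) is at least $\varphi(d)$ in both cases. It vanishes on $S'$. If $L=+\infty$, the same statements hold for $H$ itself.

The set $S'=(\mathcal F+p/L)\times\{\xi'\mathbf 1\}$ satisfies (15). Thus $S=S'$, the vector $\lambda^*$ is a multiplier, and (3) holds with $\rho=0$.

**The minimum-norm solution.** Since $p$ is orthogonal to $\mathcal F$, we have $x^*=(\bar w+p/L,\xi'\mathbf 1)$ with $\bar w=\operatorname{Proj}_{\mathcal F}0$. For $w\in\mathcal F$, put $Y=\omega y_n\in[0,\eta]$. Then
$$
\|w\|^2\ge(R/2+\eta-Y)^2+BY^2,\qquad B:=\frac{n+1}{\omega^2}+2n\le\frac R{2\eta}.
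$$
Equality holds when $z$ is minimal and all the $y_i$ agree. The right-hand side is decreasing on $[0,\eta]$. Hence $\bar w$ has $z=R/2$ and $y_i=\eta/\omega$ for all $i$. Consequently,
$$
\|x^*\|^2\le\frac{R^2}4+\frac{\eta R}2+128n\eta^2+25\eta^2\le R^2
$$
and
$$
y_i^*\ge\frac\eta\omega-\frac{\tau\omega}L\ge\frac\eta{2\omega}=\frac{2\delta}{\sqrt n}. \qquad∎
$$

We next hide the coordinates by the resisting-oracle technique of [22, 10]. For matrices $U$ and $W$ with orthonormal columns, consider the *rotated problem*
$$
\min f(U^\top x)\quad\text{subject to}\quad WAU^\top x=Wb .
$$
Its minimum-norm solution is $Ux^*$, and $W\lambda^*$ is a multiplier. The distance from $x$ to its solution set is $d_S(U^\top x)$. Rotation therefore preserves all the conditions defining $\mathcal P$.

**Lemma 4.2.** *Suppose that a method makes at most $K<+\infty$ calls, of which at most $N/2-1$ are products with $A$. Then its output on some rotated problem is at distance at least $\sqrt2\,\delta$ from the minimum-norm solution.*

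*Proof.* Assign levels to the coordinates and equations as follows:

- $z$ and $y_0$ have level $0$;
- $v_{ij}$ has level $(i-1)(m+1)+j$;
- $u_i$ and $y_i$ have level $i(m+1)$;
- $c_l$ and both equations with index $l$ in (15) have level $l$.

Let $X_l$ and $Y_l$ be the spans of the primal and dual coordinates of level at most $l$. An equation of level $l$ involves only coordinates of levels $l-1$ and $l$. Therefore
$$
b\in Y_1,\qquad AX_l\subset Y_{l+1},\qquad A^\top Y_l\subset X_l .
$$

Let $\Pi_l$ be the orthogonal projection onto $X_l$. In each chain of inequalities in (14), $\Pi_l$ sets an initial segment to zero. From the last inequality it removes nonnegative terms. Hence $\Pi_l\mathcal C\subset\mathcal C$. It follows that $f_\infty\circ\Pi_l\le f_\infty$, and thus $f\circ\Pi_l\le f$.

By uniqueness of proximal points, the proximal maps of $f_\infty$ and $f$ preserve $X_l$. When $L<+\infty$, so does $\nabla f=L(I-\operatorname{prox}_{f_\infty/L})$.

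Take the ambient dimensions larger than those of the unrotated problem by $K+1$. First fix the columns of $U$ and $W$ of level at most $l=1$, which determines $Wb$. Every later column will be chosen orthogonal to all queries made before it is fixed. Each query, expressed in unrotated coordinates, then lies in the current $X_l$ or $Y_l$.

The answer to any call other than a product with $A$ depends only on the fixed columns. For proximal calls, this follows from
$$
\operatorname{prox}_{sf\circ U^\top}(x)=x+U\big(\operatorname{prox}_{sf}(U^\top x)-U^\top x\big).
$$
To answer a product with $A$, fix the columns of level $l+1$ and increase $l$ by one. When the method stops, choose all remaining columns orthogonal to its output as well. Every answer is consistent with the resulting rotated problem.

The final level is at most $N/2$. The output therefore has zero component along each $y_i$ with $i>n/2$. There are at least $n/2$ such indices, so Lemma 4.1 shows that the squared error is at least $2\delta^2$. ∎

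**Theorem 4.1.** *Let $r\ge2$, $\rho\ge0$, $\mu,M,R,\Lambda>0$ and $4\mu\le L\le+\infty$. There is $\delta_0>0$ such that (4) holds for $0<\delta\le\delta_0$, with constants depending only on $r$. The lower bound holds for the number of products with $A$ alone, whatever finite budget is allowed for the other calls.*

*Proof.* For either of our two definitions of $\eta$, we have
$$
\nu\eta\asymp\mu R(\delta/R)^{2r-2},\qquad\nu\asymp\mu(\delta/R)^{2r-4}.
$$
Thus (4) is equivalent to
$$
\mathcal N(\delta)\asymp\frac{M\Lambda}{\nu\eta}\min\Big\{(L/\nu)^{\frac{r-1}{3r-2}},\ \frac R\delta\Big\}. \tag{17}
$$

For the upper bound, use the better of Theorems 3.1 and 3.2, or only Theorem 3.1 if $L=+\infty$. In each theorem the second term is negligible compared with the first as $\delta\to0$. For (12), this is because $n\nu\le2L$, so the ratio of the two terms is at most
$$
\frac{\sqrt{2L\bar LR\eta}}{M\Lambda}\log\frac R\eta\longrightarrow0 .
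$$

For the lower bound, multiply $A$ and $b$ in (15) by $M/C$, where $C$ is the constant of Lemma 4.1. Then
$$
\|A\|\le M,\qquad\|\lambda^*\|\le C^2(m+1)\sqrt n\,\nu\eta/M .
$$
Let $m$ be the largest integer for which the last bound is at most $\Lambda$. Since $\sqrt n\,\nu\eta\le\mu\sqrt{R\eta}\to0$, we have $m\ge1$ for small $\delta$. The problem and its rotations then belong to $\mathcal P$ for every $\rho\ge0$.

By Lemma 4.2, a method with accuracy $\delta$ needs at least $(N-1)/2\ge N/4$ products with $A$. Moreover,
$$
N=n(m+1)\ge\frac{\sqrt n\,M\Lambda}{2C^2\nu\eta}.
$$
Since $\sqrt n$ is comparable to the minimum in (17), the proof is complete. ∎

**Remark 3.** For finite $L$, the exponent of $1/\delta$ in (4) is
$$
\min\Big\{\frac{8(r-1)^2}{3r-2},\ 2r-1\Big\}.
$$
The first entry is smaller exactly when $2r^2-9r+6<0$, that is, when $r<(9+\sqrt{33})/4\approx3.69$. Algorithm 1 lowers the exponent of Theorem 3.1 from $3$ to $2$ when $r=2$, and from $5$ to $32/7$ when $r=3$.

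**Remark 4.** By Lemma 3.2, reaching distance $\delta$ from some solution of (1) takes at most order $\delta^{-(r-1)}$ calls for smooth $f$. By Theorem 3.1 with $M=0$, the same is true of selection without constraints. Theorem 4.1 shows that selection under constraints has at least twice this exponent.

## 5 Conclusion

We determined the oracle complexity of minimum-norm selection for problem (1) under every order of growth $r\ge2$, for smooth and nonsmooth objectives, up to constants depending only on $r$. Tikhonov regularization with a quadratic penalty is optimal for nonsmooth objectives and for $r\ge(9+\sqrt{33})/4$. In the remaining range, which includes quadratic growth, the optimal complexity is attained by estimating the multiplier first and correcting it with preconditioned dual steps. System (2) in the critical regime has no uniform selection rate.

Our bounds are uniform in the dimension and in the conditioning of $A$, so a fixed well-conditioned problem may be solved faster. We leave open the complexity of randomized methods and the design of an optimal method that does not know the parameters of the class.
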